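# Oracle Causal Inference with Exchangeable Valid Instruments, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

ModeIV (Hartford et al., 2020) tolerates invalid instruments by aggregating black-box estimators that each use one instrument. Its natural benchmark is an oracle that knows the valid instruments and uses them jointly. We study how much extra data is needed to match this oracle when $s<k/2$ of the $k$ candidates are invalid and the valid ones are *exchangeable*, meaning that permuting them leaves the data distribution unchanged. Under these assumptions, any oracle estimator of a real-valued effect that ignores the instruments' labels can be converted into an equally accurate estimator that does not know the valid set. The guarantee holds in finite samples and needs no linearity or separation condition. At fixed confidence, the sample size grows by a factor $O(\log\binom ks)$ if $s/k$ is bounded away from $1/2$, and by $O(k\log k)$ for a bare majority. We construct a model with independent instruments in which no estimator improves on either order. For intermediate majorities our bounds differ by at most a factor $O(\log k)$. For ModeIV the corresponding factor is unbounded, even with three candidates.

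## 1 Introduction

Instrumental variable (IV) methods identify causal effects despite hidden confounding, provided that the instruments affect the outcome only through the treatment. An analyst with many candidate instruments may believe that most satisfy this requirement without knowing which ones do.

Hartford et al. (2020) proposed a remedy that works with arbitrary nonlinear estimators. Their method, ModeIV, fits one model per candidate and averages the tightest cluster of predictions. In simulations it comes close to an oracle trained on all the valid instruments together. They note that this finding may depend on the setting, and suggest recovering the valid set to reduce the remaining loss. This raises the question of how close a black-box method can come to the oracle, and whether any method could come closer.

Some further assumption is needed, because instruments of very unequal strength can put the oracle arbitrarily far out of reach (§6). Ours comes from the paraphrase of Tolstoy with which Hartford et al. motivate their method: valid instruments resemble one another. They require only that valid instruments share an estimand. We take the resemblance literally and require them to be exchangeable. Examples include repeated measurements taken under one protocol and interchangeable randomized encouragements. We impose no model on the invalid candidates, which may be confounded, modify the treatment effect, or be arbitrarily close to valid.

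Suppose that $s$ of the $k$ candidates are invalid, and let $g=k-2s\ge1$ be the margin of the valid majority. Call the *price* the factor by which the sample must grow so that we achieve, with probability $1-\delta$, the accuracy that the oracle achieves with probability $3/4$. For exchangeable valid instruments and $\delta\le1/5$, we show that the worst-case price lies between universal constant multiples of

$$
\underline\Lambda=s\log\frac{ek}{s}+s\log\Big(1+\frac{k}{g^2}\Big)+\frac kg\log\frac1\delta
\quad\text{and}\quad
\overline\Lambda=s\log\frac{ek}{s}+s\log\frac kg+\frac kg\log\frac1\delta .
\tag{1}
$$

For any fixed $\gamma>0$, these have the same order if $g\ge\gamma k$ or $g\le k^{1/2-\gamma}$. They never differ by more than a factor $O(\log k)$.

The upper bound does not depend on the estimator, the dimension of the covariates, or the ill-posedness of the problem. For fixed $k$, every polynomial oracle rate is therefore attainable without knowing the valid set. The lower bound applies to all estimators, including those that know the first stage. Finally, we show that ModeIV's asymptotic price can be $(k-s)^{m-1}$ or more for a dose–response curve of degree $m$.

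## 2 Background on Instrumental Variables

We observe i.i.d. copies of an outcome $y$, a treatment $t$, covariates $x$ and candidate instruments $z=(z_1,\dots,z_k)$. An unknown set $\mathcal V$ of $v=k-s$ candidates is valid, where $1\le s<k/2$ is known. Its complement $\mathcal I$ may be invalid. Hartford et al. use the structural equation

$$
y=f(t,x,z_{\mathcal I})+\epsilon ,
$$

in which $\epsilon$ may be correlated with $t$. The target $\beta$ is a real number, such as $E[y\mid \mathrm{do}(t),x]$ at a test point or a contrast of two such values. Our lower bounds are constructed within this model. Our upper bounds do not need it.

Let $\mathcal S$ be the family of $v$-element subsets of the candidates, and let $K=|\mathcal S|=\binom ks$. A *black box* is a possibly randomized estimator $\hat\beta(\mathcal D;S)$ that receives a data set $\mathcal D$ of size $n$ and a set $S\in\mathcal S$ declared to be valid. One example is DeepIV (Hartford et al., 2017) with instruments $z_S$. The *oracle* is $\hat\beta(\mathcal D;\mathcal V)$.

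Permutations act on data by relabeling candidates. Write $\mathrm{Sym}(S)$ for the permutations that fix every candidate outside $S$. We use three assumptions.

- **A1 (exchangeable valid instruments).** The law of $(y,t,x,z)$ is invariant under $\mathrm{Sym}(\mathcal V)$.
- **A2 (label-free black box).** For every fixed $\mathcal D$, $S$ and permutation $\pi$, the outputs $\hat\beta(\pi\mathcal D;\pi S)$ and $\hat\beta(\mathcal D;S)$ have the same law.
- **A3 (oracle accuracy).** $P(|\hat\beta(\mathcal D;\mathcal V)-\beta|\le r)\ge3/4$.

The radius $r$ is unknown and may depend on the data distribution. No accuracy is required when $S\ne\mathcal V$. A2 can be enforced by relabeling the candidates at random before each call, which preserves any worst-case guarantee over a model closed under relabeling.

## 3 Related work

**Invalid instruments in linear models.** Majority and plurality rules identify a constant effect (Kang et al., 2016; Hartwig et al., 2017; Guo et al., 2018). The oracle properties of Guo et al. (2018) and Windmeijer et al. (2019) rely on consistent selection, and hence on detectable violations. Guo (2023) and Mei et al. (2026) develop inference that tolerates selection errors. Burman et al. (2026) study selection-free inference for mode-based estimators.

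The closest minimax result is that of Kotekal and Gao (2024). They determine the rate for estimating a common mean from $k$ Gaussian observations of which $s$ are shifted. This is the summary-statistic form of linear IV with equally strong instruments. The ratio of their squared error to the oracle's is of order $1$ for $s\le\sqrt k$, of order $k/\log k$ for a fixed invalid fraction, and of order $k\log(ek/g^2)$ for $g\le\sqrt k$. The middle term of our $\underline\Lambda$ is this last phenomenon. Our first term shows that effect modification raises the other two orders to $s\log(ek/s)$.

**Nonlinear models.** Sun et al. (2023) use interactions among instruments, and Guo et al. (2026) use curvature of the first stage, to estimate an effect despite violations. Both work with particular structural models. ModeIV is the closest black-box method. It requires each valid instrument to identify the effect alone, but requires neither exchangeability nor a majority. We know of no earlier reduction that reproduces an arbitrary joint oracle without a separation condition.

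**Testing and symmetry.** We use robust tests between convex sets (Le Cam, 1986) and tournaments of such tests (Birgé, 2006). Functions that are symmetric in an unknown subset of their arguments have been studied in property testing (Blais et al., 2015). Our key inequality uses the spectrum of the Kneser graph (Lovász, 1979). The lower bound uses the standard second-moment method for sparse alternatives (e.g., Baraud, 2002).

## 4 AlikeIV

Our ensemble has one member for each possible valid set. For $S,S',W\in\mathcal S$, write $S\sim_W S'$ if $S\setminus W=S'\setminus W$. Given $Bn$ observations, the AlikeIV procedure has three steps.

1. Split the data into $B$ batches of size $n$. Run the black box on every batch with every $S\in\mathcal S$, using independent random seeds. Let $\hat F_S$ be the empirical distribution function of the $B$ outputs for $S$.
2. Choose $\hat W\in\mathcal S$ to minimize
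$$\hat\Gamma(W)=\max_{S\sim_W S'}\|\hat F_S-\hat F_{S'}\|_\infty .$$
3. Return a median of $\hat F_{\hat W}$.

Under A1, the distribution of an ensemble member depends only on which invalid instruments it uses. Step 2 looks for a set that explains the ensemble in this way. The set it finds may be wrong. But two majorities overlap, and near-symmetry within each of two overlapping sets implies near-symmetry on their union. A wrong set that passes Step 2 therefore gives nearly the same output distribution as the right one.

The case $s=1$ shows how this differs from taking a mode. The ensemble consists of the leave-one-out fits familiar from sensitivity analysis (Burgess et al., 2017). The $k-1$ fits that retain the invalid instrument all have the same distribution, and may all be wrong. AlikeIV returns the odd one out.

**Theorem 1.** *Assume A1–A3. Let $L=\lceil s/g\rceil$ and $\delta\in(0,1)$. If $B\ge800L^2\log(2K/\delta)$, then with probability at least $1-\delta$ the output of AlikeIV is within $r$ of $\beta$.*

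When $s/k$ is bounded away from $1/2$, $L$ is bounded, and Theorem 3 will show that this number of batches has the optimal order. For a bare majority, Theorem 1 asks for order $k^3$ batches. A more careful use of the same black-box outputs reduces this to $k\log k$.

**Theorem 2.** *There is a universal constant $C$ with the following property. For $\delta\in(0,1/2]$ and $B\ge C\,\overline\Lambda$, there is a randomized function of the outputs of Step 1, depending only on $k,s,B$, that is within $r$ of $\beta$ with probability at least $1-\delta$ whenever A1–A3 hold.*

The improvement comes from measuring symmetry in Hellinger distance. Suppose that two distributions have valid sets $S$ and $W$, and that their oracles disagree. We show that their squared Hellinger distance is at least a constant times $|S\cap W|/v$. Thus only nearly disjoint sets are hard to tell apart, and there are comparatively few of those. All proofs are in the appendix.

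## 5 Lower bounds

We give two constructions that satisfy A1. The first limits every estimator. The second shows how far ModeIV can be from the bound of Theorem 2.

### 5.1 Rare-carrier model

Let $z_1,\dots,z_k$ be i.i.d. with $P(z_j=0)=p$ and $P(z_j=\pm1)=(1-p)/2$. Think of $0$ as a rare variant. Set $a(z)=1$ if fewer than $s$ coordinates of $z$ are zero, and $a(z)=p^{s/2}$ otherwise. The data are generated by

$$
t=a(z)\Big(\sum_{j=1}^k z_j+\nu\Big),\qquad y=b(z_{\mathcal I})\,t+c(z_{\mathcal I})+\epsilon .
\tag{2}
$$

Here $(\nu,\epsilon)$ is centered Gaussian and independent of $z$, with $\operatorname{Var}\nu=1$ and $\operatorname{Var}\epsilon\le2$. The unknowns are the set $\mathcal I$ of size $s$, the arbitrary functions $b$ and $c$, and the noise covariance. The target is the average effect of a unit change in treatment, $\beta=E\,b(z_{\mathcal I})$.

The first stage is known and symmetric in all the candidates. The instruments are independent and unconfounded, and each valid one identifies the slope conditionally on the others.

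**Theorem 3.** *There is a universal constant $c_0>0$ such that, for all $1\le s<k/2$, some $p>0$ gives model (2) the following properties. Put $r_n=4/\sqrt{nv}$.*

1. *There is a label-free black box that, for all large $n$, satisfies A3 with $r=r_n$ at every distribution in the model.*
2. *Fix $\delta\in(0,1/5]$. For all large $n$, any estimator that uses $M$ observations, is not told $\mathcal V$, and is within $r_n$ of $\beta$ with probability at least $1-\delta$ throughout the model must have $M\ge c_0\,\underline\Lambda\,n$.*

The first term of $\underline\Lambda$ arises as follows. Units carrying the rare variant at all $s$ invalid positions form a small group whose treatment varies little. This group accounts for about half of the oracle's variance. An analyst who does not know $\mathcal I$ faces $K$ almost disjoint groups of this kind, any of which could hide a large effect. Even one invalid instrument therefore costs a factor of order $\log k$.

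### 5.2 Polynomial dose–response model

Let $h_m$ be the Hermite polynomial of degree $m\ge1$, normalized to have unit variance under $N(0,1)$. Let $z_1,\dots,z_k,\nu$ be independent standard normals, and let $(\nu,\epsilon)$ be centered Gaussian and independent of $z$. Take $\mathcal I=\{1,\dots,s\}$ and

$$
t=\frac{\sum_j z_j+\nu}{\sqrt{k+1}},\qquad y=\beta h_m(t)+e,\qquad e=\sum_{j\in\mathcal I}j\,h_m(z_j)+\epsilon .
$$

For an instrument $w$, consider the estimator $\sum_i h_m(w_i)y_i\big/\sum_i h_m(w_i)h_m(t_i)$, with sums over observations. ModeIV aggregates these estimators for $w=z_1,\dots,z_k$. The oracle uses $w=v^{-1/2}\sum_{j\in\mathcal V}z_j$. In both cases $h_m(w)$ is proportional to the optimal instrument $E[h_m(t)\mid w]$.

**Proposition 4.** *The oracle's error, multiplied by $\sqrt n$, converges in law to $N(0,\sigma_*^2)$, where $\sigma_*^2=\operatorname{Var}(e)\,((k+1)/v)^m$. For every cluster size between $2$ and $v$, ModeIV's error multiplied by $\sqrt n$ converges in law to a variable $E_m$ satisfying*

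$$
P(|E_m|\le u)\le P\big(|N(0,\,v^{m-1}\sigma_*^2)|\le u\big)\qquad\text{for all }u>0 .
$$

ModeIV is consistent here, but asymptotically needs at least $v^{m-1}$ times the oracle's sample. With three candidates this factor is $2^{m-1}$, whereas the factor in Theorem 1 does not depend on $m$.

## 6 Discussion and Limitations

With an exchangeable valid majority, matching the oracle does not require recovering the valid set. It is enough to find a set on which the black box behaves in the same way. The cost of doing so is bounded in terms of $k$, $s$ and the confidence level alone.

Exchangeability is a strong assumption. It fails for genetic variants with different effect sizes, including those simulated by Hartford et al. It cannot simply be dropped, however. Let $z_1,z_2,z_3,\nu,\xi$ be independent standard normals, let $t=z_1+z_2+\eta z_3+\nu$, and for small $\Delta$ compare

$$
y=\Delta z_2+\xi\qquad\text{with}\qquad y=\Delta t-\Delta z_1+(\xi-\Delta\nu).
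$$

The effects are $0$ and $\Delta$, and each model has one invalid instrument. Each oracle has a valid instrument of strength one and reaches accuracy $\Delta/3$ with $O(\Delta^{-2})$ observations. The Kullback–Leibler divergence between the models is $\Delta^2\eta^2/2$, so the price is at least of order $\eta^{-2}$.

The majority cannot be dropped either. If $t=\sum_jz_j+\nu$ and $S,W\in\mathcal S$ are disjoint, then $y=\sum_{j\in W}z_j+\xi$ is explained both by effect $0$ with $S$ valid and by effect $1$ with $W$ valid.

Our results concern sample size rather than computation. AlikeIV makes $BK$ calls to the black box, the tests in Theorem 2 are not claimed to be tractable, and we have not optimized constants. We also leave open the logarithmic gap in (1) for intermediate margins such as $g=k^{3/4}$.

## Broader Impact

Our examples show that agreement between ModeIV and an oracle in one simulation need not carry over to other nonlinear problems. Our own guarantee depends on exchangeability, which should be justified by the study design before the method informs a medical or policy decision.

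## References

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

E. Blais, A. Weinstein, and Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM J. Comput.*, 2015.

S. Burgess, J. Bowden, T. Fall, E. Ingelsson, and S. G. Thompson. Sensitivity analyses for robust causal inference from Mendelian randomization analyses with multiple genetic variants. *Epidemiology*, 2017.

A. Burman, A. Datta, and E. L. Ogburn. Selection-free inference for mode-based estimators under the plurality rule. arXiv:2612.04838, 2026.

Z. Guo. Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Stat. Soc. B*, 2023.

Z. Guo, H. Kang, T. T. Cai, and D. S. Small. Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B*, 2018.

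Z. Guo, M. Zheng, and P. Bühlmann. Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. *JMLR*, 2026.

J. Hartford, G. Lewis, K. Leyton-Brown, and M. Taddy. Deep IV: a flexible approach for counterfactual prediction. *ICML*, 2017.

J. Hartford, V. Veitch, D. Sridhar, and K. Leyton-Brown. Valid causal inference with (some) invalid instruments. arXiv:2006.11386, 2020. Also *ICML*, 2021.

F. P. Hartwig, G. Davey Smith, and J. Bowden. Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. *Int. J. Epidemiol.*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

H. Kang, A. Zhang, T. T. Cai, and D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 2016.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

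L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 1979.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

Z. Mei, Q. Fan, and Z. Guo. Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481, 2026.

B. Sun, Z. Liu, and E. Tchetgen Tchetgen. Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika*, 2023.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

F. Windmeijer, H. Farbmacher, N. Davies, and G. Davey Smith. On the use of the Lasso for instrumental variables estimation with some invalid instruments. *JASA*, 2019.

## A Appendix

Write $X_S=\hat\beta(\mathcal D;S)$ for the output on one batch and $F_S$ for its distribution function. Given $\mathcal D$, the outputs are independent, and by A2 the output $X_{\pi S}$ has the law of $\hat\beta(\pi^{-1}\mathcal D;S)$. Hence A1 gives

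$$
(X_{\pi S})_{S\in\mathcal S}\overset{d}{=}(X_S)_{S\in\mathcal S}\qquad\text{for all }\pi\in\mathrm{Sym}(\mathcal V).
\tag{3}
$$

For $B$ batches, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound give

$$
P\Big(\max_S\|\hat F_S-F_S\|_\infty>\eta\Big)\le2Ke^{-2B\eta^2}.
\tag{4}
$$

### A.1 Proof of Theorem 1

Define $\Gamma$ as $\hat\Gamma$ was defined, with $F$ in place of $\hat F$. If $S\sim_{\mathcal V}S'$, then $S'=\pi S$ for some $\pi\in\mathrm{Sym}(\mathcal V)$. So (3) gives $\Gamma(\mathcal V)=0$. We claim that

$$
\|F_W-F_{\mathcal V}\|_\infty\le L\,\Gamma(W)\qquad\text{for every }W\in\mathcal S.
\tag{5}
$$

The set $G=\mathcal V\cap W$ has at least $g$ elements. The sets $\mathcal V\setminus W$ and $W\setminus\mathcal V$ have the same size, which is at most $s$. Partition them into at most $L$ blocks $A_1,A_2,\dots$ and $C_1,C_2,\dots$ respectively, with $|A_l|=|C_l|\le g$. Put $S_0=\mathcal V$ and $S_l=(S_{l-1}\setminus A_l)\cup C_l$. Every $S_l$ contains $G$, and the last one is $W$.

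Choose $H_l\subseteq G$ with $|H_l|=|C_l|$, and let $S_l'=(S_{l-1}\setminus H_l)\cup C_l$. Then $S_{l-1}$ and $S'_l$ differ only inside $W$, while $S'_l$ and $S_l$ differ only inside $\mathcal V$. Thus $\|F_{S_l}-F_{S_{l-1}}\|_\infty\le\Gamma(W)+\Gamma(\mathcal V)=\Gamma(W)$. Summing over $l$ proves (5).

Take $\eta=1/(40L)$. By (4), with probability at least $1-\delta$ every $\hat F_S$ is within $\eta$ of $F_S$. On this event,

$$
\Gamma(\hat W)\le\hat\Gamma(\hat W)+2\eta\le\hat\Gamma(\mathcal V)+2\eta\le4\eta ,
$$

so $\|\hat F_{\hat W}-F_{\mathcal V}\|_\infty\le4L\eta+\eta\le1/8$. By A3, $F_{\mathcal V}$ puts mass at most $1/4$ on each side of $[\beta-r,\beta+r]$. Therefore $\hat F_{\hat W}$ puts mass at most $3/8$ on each side, and all its medians lie in the interval. ∎

### A.2 Proof of Theorem 2

We use two classical facts.

- **Kneser spectrum** (Lovász, 1979). Join two $d$-subsets of an $N$-set, $N\ge2d$, when they are disjoint. The adjacency matrix divided by the degree has least eigenvalue $-d/(N-d)$.
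- **Convex testing** (Le Cam, 1986, §16.4). Let $\mathcal P,\mathcal Q$ be closed convex sets of laws on a finite set, with $\sum_\omega\sqrt{P(\omega)Q(\omega)}\le\rho$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. Then some randomized test based on $B_0$ i.i.d. draws errs with probability at most $\rho^{B_0}$ under every law in either set.

Permutations act on $\Omega=\{0,1\}^{\mathcal S}$ by $(\pi\omega)_{\pi S}=\omega_S$. They therefore act orthogonally on $\mathbb R^\Omega$, by $(\pi a)(\omega)=a(\pi^{-1}\omega)$.

**Lemma 5.** *Let $S,W\in\mathcal S$ with $d=|S\setminus W|\ge1$. Let $\tau$ be an involution that exchanges $S\setminus W$ with $W\setminus S$ and fixes the other candidates. If the laws $P$ and $Q$ on $\Omega$ are invariant under $\mathrm{Sym}(S)$ and $\mathrm{Sym}(W)$ respectively, then*

$$
\|\sqrt P-\sqrt Q\|_2^2\ \ge\ \frac{v-d}{2v}\,\|\sqrt P-\sqrt{\tau Q}\|_2^2 .
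$$

*Proof.* We first show that every $\mathrm{Sym}(S)$-invariant vector $a$ satisfies

$$
\langle a,\tau a\rangle\ge-\frac dv\|a\|^2 .
\tag{6}
$$

Let $\pi$ be uniform on $\mathrm{Sym}(S\cup W)$. By invariance, $\pi a$ depends only on the restriction of $\pi$ to $W\setminus S$. Likewise, $\pi\tau a$ depends only on its restriction to $S\setminus W$.

The images $J=\pi(W\setminus S)$ and $J'=\pi(S\setminus W)$ form a uniform pair of disjoint $d$-subsets of a set of size $v+d$. Given $(J,J')$, the two restrictions are independent uniform bijections. With $a_J=E[\pi a\mid J]$, it follows that

$$
\langle a,\tau a\rangle=E\langle\pi a,\pi\tau a\rangle=E\langle a_J,a_{J'}\rangle\ge-\frac dv\,E\|a_J\|^2\ge-\frac dv\|a\|^2 .
$$

The first inequality applies the Kneser bound in each coordinate, which is allowed because $d\le s<v$. The second is Jensen's inequality. This proves (6).

Now let $u=\sqrt P$ and $w=\tau\sqrt Q$. Both are $\mathrm{Sym}(S)$-invariant, because $\tau\,\mathrm{Sym}(S)\,\tau=\mathrm{Sym}(W)$. Put $a=u-w$ and $b=u+w$. Since $\tau$ is orthogonal and self-adjoint,

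$$
\|u-\tau w\|^2=\tfrac12\big(\|a\|^2+\langle a,\tau a\rangle\big)+\tfrac12\big(\|b\|^2-\langle b,\tau b\rangle\big).
$$

The second term is nonnegative, and (6) bounds the first from below by $\frac{v-d}{2v}\|a\|^2$. ∎

**The tests.** Define closed convex sets of laws on $\Omega$ by

$$
\begin{aligned}
\mathcal P_S&=\{P:\ P\text{ is }\mathrm{Sym}(S)\text{-invariant and }P(\omega_S=1)\ge3/4\},\\
\mathcal Q_W&=\{Q:\ Q\text{ is }\mathrm{Sym}(W)\text{-invariant and }Q(\omega_W=1)\le5/8\}.
\end{aligned}
$$

Let $P\in\mathcal P_S$ and $Q\in\mathcal Q_W$, with $d=|S\setminus W|\ge1$. We have $\tau Q(\omega_S=1)=Q(\omega_W=1)\le5/8$. Hence $\|\sqrt P-\sqrt{\tau Q}\|_2\ge\mathrm{TV}(P,\tau Q)\ge1/8$. By Lemma 5,

$$
\sum_\omega\sqrt{P(\omega)Q(\omega)}=1-\tfrac12\|\sqrt P-\sqrt Q\|_2^2\le\rho_d:=\exp\Big(-\frac{v-d}{256v}\Big).
$$

Let $B_0=\lfloor B/2\rfloor$. For every $S\neq W$, fix a test between $\mathcal P_S$ and $\mathcal Q_W$ whose error on $B_0$ draws is at most $\rho_d^{B_0}$.

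**The estimator.** Use the first $B_0$ batches to compute an empirical median $m_W$ of $X_W$ for every $W$. For each $W$, turn each of the next $B_0$ batches into two elements of $\Omega$,

$$
\omega^{W,<}=(\mathbf 1\{X_S<m_W\})_{S\in\mathcal S},\qquad \omega^{W,>}=(\mathbf 1\{X_S>m_W\})_{S\in\mathcal S}.
$$

Say that $S$ *defeats* $W$ if the test prefers $\mathcal P_S$ to $\mathcal Q_W$ on at least one of these two samples. Return $m_W$ for any undefeated $W$, or $0$ if there is none.

**Correctness.** By (4), except with probability $2Ke^{-B_0/32}$, the medians are such that a fresh batch satisfies

$$
P(X_W<m_W)\le5/8\quad\text{and}\quad P(X_W>m_W)\le5/8\qquad\text{for all }W.
\tag{7}
$$

Condition on such medians. By A3 and (7), $|m_{\mathcal V}-\beta|\le r$. By (3), the laws of all the vectors $\omega^{W,<}$ and $\omega^{W,>}$ are $\mathrm{Sym}(\mathcal V)$-invariant.

By (7), the laws of $\omega^{\mathcal V,<}$ and $\omega^{\mathcal V,>}$ lie in $\mathcal Q_{\mathcal V}$. So a set $S$ with $|S\setminus\mathcal V|=d$ defeats $\mathcal V$ with probability at most $2\rho_d^{B_0}$.

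If $m_W>\beta+r$, then A3 places the law of $\omega^{W,<}$ in $\mathcal P_{\mathcal V}$. So $\mathcal V$ defeats $W$ except with probability $\rho_d^{B_0}$, where $d=|\mathcal V\setminus W|$. The case $m_W<\beta-r$ is the same, using $\omega^{W,>}$.

If none of these errors occurs, then $\mathcal V$ is undefeated and every undefeated set has an accurate median. The failure probability is therefore at most

$$
2Ke^{-B_0/32}+3\sum_{d=1}^s\binom vd\binom sd\rho_d^{B_0}.
\tag{8}
$$

**Counting.** Require $B_0\ge512\log(12K/\delta)$. Then the first term of (8) is at most $\delta/2$, and the summands with $d\le v/2$ total at most $Ke^{-B_0/512}\le\delta/12$.

Summands with $d>v/2$ exist only if $v<2s$. In that case also require

$$
B_0\ge256\,v\Big(1+2\log\frac{ev}{g}+\frac1g\log\frac{12}\delta\Big).
$$

Put $j=v-d\ge g$. Then $\binom vd\binom sd\le\binom vj^2\le(ev/g)^{2j}$, so the summand is at most $e^{-j}\delta/12$. These summands also total at most $\delta/12$. Thus (8) is at most $\delta$.

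Finally, $\log K\le s\log(ek/s)$, and the second requirement is imposed only when $v<2s$. Both requirements therefore follow from $B\ge C\,\overline\Lambda$ for a universal $C$. ∎

### A.3 Proof of Theorem 3

**The oracle.** Take $p\le1/(2k)$, so that $q=(1-p)^v\ge1/2$. Discard the observations with a zero in $z_{\mathcal V}$. Stratify the rest by the value $\zeta$ of $z_{\mathcal I}$, whose probability $\pi_\zeta$ is known. In stratum $\zeta$, $a(z)$ equals a constant $a_\zeta$, which is $p^{s/2}$ if $\zeta=0$ and $1$ otherwise.

Let $w=\sum_{j\in\mathcal V}z_j$. Let $\hat b_\zeta$ be the ratio of the sample covariances of $(w,y)$ and $(w,t)$ in the stratum, or $0$ if this is undefined. Return $\sum_\zeta\pi_\zeta\hat b_\zeta$. Applying this rule with any declared set in place of $\mathcal V$ defines a label-free black box.

Within a stratum, $\operatorname{Var}w=v$, $\operatorname{Cov}(w,t)=a_\zeta v$, and $w$ is independent of $\epsilon$. With probability tending to one, $\hat b_\zeta-b(\zeta)$ is the ratio of the sample covariances of $(w,\epsilon)$ and $(w,t)$. Hence the variables $\sqrt n(\hat b_\zeta-b(\zeta))$ converge jointly to independent centered normals with variances $\operatorname{Var}\epsilon/(a_\zeta^2\,v\,q\,\pi_\zeta)$. The oracle's asymptotic variance is

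$$
\frac{\operatorname{Var}\epsilon}{vq}\sum_\zeta\frac{\pi_\zeta}{a_\zeta^2}=\frac{\operatorname{Var}\epsilon}{vq}\,(2-p^s)\le\frac8v .
$$

The convergence is uniform over the model, because these ratios do not involve $b$ or $c$ and the Gaussian covariance ranges over a compact set. Since $P(|N(0,8)|>4)<0.16$, part 1 follows.

**A testing bound.** Let $\Delta=9/\sqrt{nv}>2r_n$, and let $\xi\sim N(0,1)$ be independent of $(z,\nu)$. We will compare a null hypothesis with effect $0$ against finitely many alternatives $h$ with effect $\Delta$. They share the law of $(z,t)$ and have the forms

$$
y=\mu_0(z,t)+\xi\qquad\text{and}\qquad y=\mu_0(z,t)+n^{-1/2}\mu_h(z,t)+\xi ,
$$

where $\mu_h$ does not depend on $n$.

Take $\lfloor Bn\rfloor$ observations, where $B>0$ is fixed, and let $h,h'$ be independent and uniform. Conditionally on the values $(z_i,t_i)$, the $\chi^2$ divergence of the mixture of alternatives from the null satisfies

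$$
1+\chi^2=E_{h,h'}\exp\Big(\frac1n\sum_i\mu_h(z_i,t_i)\mu_{h'}(z_i,t_i)\Big)\longrightarrow\Psi(B):=E_{h,h'}\exp\big(B\,E[\mu_h\mu_{h'}]\big)
$$

almost surely. If $\Psi(B)<2$, then $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and bounded convergence show that the unconditional total variation distance is eventually at most $1/2$. An estimator as in part 2 would give a test whose two errors sum to at most $2\delta<1/2$, which is impossible. Thus

$$
\Psi(B)<2\quad\Longrightarrow\quad M\ge Bn\ \text{ for all large }n.
\tag{9}
$$

Each of the next three steps requires only that $p$ be small in terms of $k$ and $s$, so one choice of $p$ serves for all.

**First term.** The null is $y=\xi$. For each $s$-set $I$, the alternative has invalid set $I$ and

$$
b(z_I)=\Delta p^{-s}\mathbf 1\{z_I=0\},\qquad c=0,\qquad\epsilon=\xi .
$$

Its effect is $\Delta$, and $\mu_I=9v^{-1/2}p^{-s}\mathbf 1\{z_I=0\}\,t$. On the event $z_{I\cup I'}=0$ we have $a(z)^2=p^s$, and at most $v$ coordinates of $z$ remain random. Therefore

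$$
E[\mu_I\mu_{I'}]\le\frac{81}{v}\,p^{-2s}\,p^{|I\cup I'|}\,p^s\,(v+1)\le162\,p^{|I\cup I'|-s}.
$$

For $B=(\log K)/324$ this gives $\Psi(B)\le K^{-1/2}+e^{162Bp}$. Since $K\ge3$, this is less than $2$ for small $p$. By (9),

$$
M/n\ge(\log K)/324\ge s\log(k/s)/324 .
\tag{10}
$$

**Second term.** Fix a set $\mathcal V$ with complement $\mathcal I$. The null is $y=\Delta\sum_{j\in\mathcal I}z_j+\xi$. For each $g$-subset $G\subset\mathcal V$, the alternative is

$$
y=\Delta t-\Delta\sum_{j\in\mathcal V\setminus G}z_j+(\xi-\Delta\nu).
$$

It has effect $\Delta$ and invalid set $\mathcal V\setminus G$, which has size $s$. It belongs to model (2) once $\Delta\le1$. Subtracting the null mean gives

$$
\mu_G=\frac9{\sqrt v}\Big(\sum_{j\in G}z_j+R\Big),\qquad R=(a(z)-1)\Big(\sum_{j=1}^kz_j+\nu\Big).
$$

This is a function of $(z,t)$ because $a(z)>0$. We have $ER^2\le kp(k^2+1)$, so $E[\mu_G\mu_{G'}]\to81\,|G\cap G'|/v$ as $p\to0$.

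The hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). With $\lambda=81B/v$, this gives

$$
\lim_{p\to0}\Psi(B)=Ee^{\lambda|G\cap G'|}\le\Big(1+\frac gv(e^\lambda-1)\Big)^g\le\exp\Big(\frac{g^2}{v}(e^\lambda-1)\Big).
$$

Choose $B$ so that $e^\lambda=1+v/(2g^2)$. The right side is then $e^{1/2}<2$. For small $p$, (9) gives

$$
M/n\ge\frac v{81}\log\Big(1+\frac v{2g^2}\Big).
\tag{11}
$$

**Third term.** Compare the same null with a single alternative $G$. For small $p$, the Kullback–Leibler divergence between the laws of $M$ observations is

$$
\mathrm{KL}=\frac M{2n}E\mu_G^2\le\frac{81\,gM}{vn}.
$$

The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Since $\delta\le1/5$,

$$
M/n\ge\frac{v}{81g}\log\frac1{4\delta}\ge\frac{v}{648\,g}\log\frac1\delta .
\tag{12}
$$

Because $v>k/2>s$, the right sides of (10), (11) and (12) are at least universal multiples of the three terms of $\underline\Lambda$. Averaging the three bounds proves part 2. ∎

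### A.4 Proof of Proposition 4

Jointly Gaussian standard normals $U,U'$ with correlation $\rho$ satisfy $E[h_m(U)h_m(U')]=\rho^m$. The oracle's instrument has correlation $\sqrt{v/(k+1)}$ with $t$ and is independent of $e$. The central limit theorem and Slutsky's lemma give the first claim.

Each $z_j$ has correlation $(k+1)^{-1/2}$ with $t$. For $j\in\mathcal V$, the scores $h_m(z_j)e$ are centered and uncorrelated, with variance $\operatorname{Var}e$. So the errors of the valid estimates, multiplied by $\sqrt n$, converge jointly to a vector $\xi$ of $v$ independent $N(0,v^m\sigma_*^2)$ variables.

For $j\in\mathcal I$, the estimate converges to $\beta+j(k+1)^{m/2}$. These limits differ from each other and from $\beta$. The modal interval contains at least two estimates and has width $O_P(n^{-1/2})$. With probability tending to one, it therefore contains only valid estimates.

On that event, ModeIV is the function $\phi$ of the valid estimates that averages those in the shortest closed interval holding the required number. This function is continuous almost everywhere, and it commutes with translations and positive scalings. The scaled error therefore converges to

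$$
E_m=\phi(\xi)=\bar\xi+\phi(\xi-\bar\xi\mathbf 1).
$$

The mean $\bar\xi\sim N(0,v^{m-1}\sigma_*^2)$ is independent of the residual vector $\xi-\bar\xi\mathbf 1$. Shifting a centered normal cannot increase its probability of lying in $[-u,u]$. Conditioning on the residual vector completes the proof. ∎
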